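# Distributed Weighted Reservoir Sampling with an Expected Constant Number of Collective Operations per Mini-Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $p$ processors can maintain a weighted sample without replacement of exactly $k$ items from a stream that arrives in mini-batches of at most $b$ items per processor. For general inputs, the algorithm of Hübschle-Schneider and Sanders makes a search tree insertion for every new candidate and then runs a distributed selection, which either has latency $O(\log^2(kp))$ or redistributes the candidates. We give an exact algorithm with expected time $O(b+\beta\log(kU)+\alpha\log p)$ per batch. Here $\alpha$ is the message startup cost, $\beta\le\alpha$ is the cost per word, and $U$ is the ratio of the largest to the smallest weight. The algorithm moves no items and uses an expected constant number of collective operations. A second version uses $O(\log\log(kU))$ collective operations on $O(1)$ words in expectation. The bounds hold for every input fixed in advance, with real arithmetic and standard random variates at unit cost. For $kU\le p^{O(1)}$ the time is $O(b+\alpha\log p)$. This is optimal among algorithms that accept all weights, use blocking receives from named senders, and tell each processor which of its items are sampled.

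## 1 Introduction

A random sample is often the only summary of a data stream that one can afford to keep. If items differ in importance, the sample should favor them according to their *weights*. If the stream is spread over many machines, these must agree on the sample, and the cost of agreeing can exceed the cost of reading the data.

Hübschle-Schneider and Sanders [11] gave a fully distributed algorithm for this task. Every item receives a random key, each processing element (PE) stores its small keys in a search tree, and the PEs select the $k$-th smallest key after each batch. Their main theorem bounds the time per batch by

$$O\big(b+(b^*+1)\log(b^*+k)+T_{\mathrm{sel}}\big),$$

where $b^*\le b$ is the largest number of insertions at one PE and $T_{\mathrm{sel}}$ is the time for selection. Selection contributes only $O(\alpha\log p)$ if the items are randomly distributed or if the sample size may vary by a constant factor. For general inputs and a fixed sample size, it is more expensive.

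We remove both the search trees and the general-purpose selection. Our algorithm replaces each key by a short random *label*, chosen so that items with the same label have exactly the same key distribution even when their weights differ. Such items are interchangeable, and the PEs only need to count them. The table compares expected times per batch for general inputs and fixed $k$, up to constant factors.

| Algorithm | Expected time per batch |
|---|---|
| [11], selection from sorted sequences | $b+(b^*+\log(kp))\log(b^*+k)+\alpha\log^2(kp)$ |
| [11], with redistribution | $b+(b^*+1)\log(b^*+k)+\beta\min(b^*,k)\log p+\alpha\log p$ |
| Theorem 7(a) | $b+\beta\log(kU)+\alpha\log p$ |
| Theorem 7(b), messages of $O(1)$ words | $b+\log(kU)+\alpha\log p\,\log\log(kU)$ |

More generally, with vectors of $O(\ell)$ words we need $O(1+\log_\ell\log(kU))$ collective operations in expectation. If $kU\le p^{O(1)}$, the third row is $O(b+\alpha\log p)$. In that range, our bound for worst-case inputs is at least as good as the bound of [11] for random inputs, and it is optimal for the class of algorithms described in Proposition 9.

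The bounds of [11] do not involve $U$, so they can be smaller than ours when $U$ is extremely large. Over a whole stream, however, the cost of $U$ need only be paid once (Corollary 8). Moreover, for messages of bounded bit length, no constant number of rounds suffices for all $k$ and all weights (Proposition 10).

### 1.1 Mini-Batch Model

We use the model of [11]. The stream is a sequence of *batches*, each divided among the PEs. An item is lost at the end of its batch unless the algorithm stores it. Weights, batch sizes, and the assignment of items to PEs are arbitrary, but they do not depend on the random choices of the algorithm.

### 1.2 Problem Definition

Suppose that $n$ items with weights $w_1,\dots,w_n>0$ have arrived. Put $W:=\sum_i w_i$ and $U:=\max_i w_i/\min_i w_i$. A *weighted sample without replacement* is the set obtained by drawing $\min(k,n)$ times, each time choosing among the remaining items with probability proportional to weight. After every batch, the PEs must hold a set with exactly this distribution, and each PE must know which of its own items belong to it. Neither $n$ nor $U$ is known beforehand.

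## 2 Related Work

**Uniform Reservoir Sampling.** Vitter [23] treats the sequential problem. With equal weights, all items are interchangeable, so hypergeometric variates can decide how many items each PE or batch contributes. Sanders et al. [18] use this for distributed sampling, and Ting [22] traces the idea to Chickering et al. Tangwongsan and Tirthapura [21] apply it to mini-batches in shared memory. Hentschel et al. [9] use it to divide insertions and deletions among workers. Our labels make this technique applicable to unequal weights.

**Weighted Reservoir Sampling.** The reservoir algorithm based on random keys is due to Efraimidis and Spirakis [6]. Jayaram et al. [15] minimize the total number of messages in a model with a coordinator, which is a different objective. The closest work is [11]; see also [13, 14], and [12] for its selection routines. Grouping by powers of two appears in [13, 15], and the parameter $U$ in [13]. We know of no earlier algorithm that combines latency $O(\log p)$ with polylogarithmic communication volume for general inputs and fixed $k$, even for polynomially bounded weights.

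**Techniques.** Several of our ingredients are classical. Conditioning on the $(k+1)$-th key is standard for priority and bottom-$k$ samples [3, 5]. Our labels come from the Poisson embedding of urn processes (see, e.g., [10]). Revealing a variate only as far as necessary is common in exact sampling (see, e.g., [16]). We enclose the desired rank between two pivots, as Floyd and Rivest do [7], and we place the pivots using the known key distribution, as in interpolation search [17].

## 3 Preliminaries

Let $b$ be the largest number of items that a PE receives in the current batch, and let $B\le pb$ be the total number. We write $\log x$ for $\max(1,\log_2x)$. Logarithms with an explicit base have their usual meaning.

**Machine Model.** A PE can send one message and receive one message at a time. A message of $\ell$ words takes time $\alpha+\beta\ell$, where $1\le\beta\le\alpha$. A word can hold a real number. Arithmetic, rounding, $\exp$, $\ln$, and drawing a uniform, Poisson, binomial, or hypergeometric variate each take one step. The last assumption idealizes the known generators with constant expected time (see [4, 18]). A multinomial variate with $s$ classes is generated from at most $s$ binomial variates.

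**Collective Communication.** Broadcasts and all-reductions on vectors of $\ell$ words take time $O(\beta\ell+\alpha\log p)$ [19]. We call these, and the two operations of Section 3.2, *collectives*.

### 3.1 Sampling with Exponential Keys

Give each item $i$ an independent *key* $v_i$ that is exponentially distributed with rate $w_i$. The items with the $k$ smallest keys form a weighted sample without replacement [6, 11]. Ties have probability zero. Let $v_{(s)}$ denote the $s$-th smallest key.

**Lemma 1.** *For $1\le s\le n$ we have $\mathbf E[\ln v_{(s)}]\le\ln(s^2U/W)$. Also, $\mathbf E[\ln v_{(1)}]\ge-\ln W-1$.*

*Proof.* Remove the items with the $i-1$ smallest keys, and let $W_i$ be the remaining weight. Each removed item weighs at most $UW_i$, so $W_i\ge W/(iU)$. By memorylessness, the gap to the next key has conditional mean $1/W_i$. Hence $\mathbf E[v_{(s)}]\le s^2U/W$, and Jensen's inequality gives the first claim. The key $v_{(1)}$ is exponential with rate $W$, so $\mathbf E[\ln v_{(1)}]=-\ln W-\gamma$, where $\gamma<1$ is Euler's constant. ∎

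### 3.2 Summing and Splitting Counts

Suppose that the items fall into $d$ classes and that each PE knows its own $d$ counts. Arrange the PEs in a balanced binary tree. The operation *sum* adds the count vectors towards the root, and every node remembers its partial sums.

The root may then choose a number $X_j$ for each class $j$. The operation *split* tells every PE how many members it would hold of a uniformly random $X_j$-subset of class $j$, independently for all $j$. Each node divides its share of a class among itself and its two subtrees using two hypergeometric variates, as in [18].

To pipeline these operations, cut the vector into at most $\lceil\log p\rceil$ packets of $O(1+d/\log p)$ words. Each operation then takes $O(\log p)$ steps and time $O(\beta d+\alpha\log p)$.

## 4 Reservoir Sampling

Our algorithm reproduces the behavior of the key-based algorithm without storing keys. Section 4.1 introduces the labels that it stores instead. Section 4.2 shows how to select among keys that are known only through their labels. Section 4.3 presents the main algorithm, and Section 4.4 adapts it to long streams.

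### 4.1 Labels Instead of Keys

Let $g:=2+\lceil\log_2k\rceil$. For $z\in\mathbb Z$, call $[2^z,2^{z+1})$ a *level*, and divide it into $g$ *cells* of equal width. Suppose that an item of weight $w$ has its key $v$ in the cell $C=[c,c+\omega)$. We draw its *degree*

$$j\sim\mathrm{Poisson}\big(w\,(c+2\omega-v)\big)$$

and call $(C,j)$ its *label*. If $v$ is viewed as the first point of a Poisson process of rate $w$, then $j$ counts the further points before $c+2\omega$.

**Lemma 2.** *Given the label $(C,j)$, the position $x=(v-c)/\omega$ has density proportional to $(2-x)^j$ on $[0,1)$, whatever the weight of the item.*

*Proof.* For $v\in C$, the joint density of $v$ and $j$ is

$$we^{-wv}\cdot e^{-w(c+2\omega-v)}\frac{(w(c+2\omega-v))^j}{j!}=\frac{w^{j+1}\omega^je^{-w(c+2\omega)}}{j!}\,(2-x)^j .$$

The first factor on the right does not depend on $x$. ∎

The *reference process* gives every item a key and a label once and keeps both. Its *threshold* $T_t$ after batch $t$ is the $(k+1)$-th smallest key so far, or $\infty$ if there are at most $k$ items. Its sample $S_t$ consists of the items with keys below $T_t$. The *candidates* in batch $t+1$ are the members of $S_t$ and the new items with keys below $T_t$.

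The next lemma shows that the history reveals nothing about the keys of the candidates beyond their labels and the threshold. This is why we use rank $k+1$ rather than rank $k$.

**Lemma 3.** *In the reference process, condition on the labels of all items in the first $t+1$ batches, on $(S_s,T_s)_{s\le t}$, and on the set of candidates in batch $t+1$. Then the keys of the candidates are independent. Each has the distribution of Lemma 2 conditioned on being below $T_t$.*

*Proof.* If $T_t=\infty$, we condition on the labels alone. Otherwise, fix a set $A$ that contains exactly $k$ items from the first $t$ batches. Condition on all labels and on the keys outside $A$. Let $\theta$ be the smallest key outside $A$ from the first $t$ batches.

The set $A$ is the candidate set exactly when every key in $A$ is below $\theta$ and no key outside $A$ is. In that case $T_t=\theta$. This event restricts each key in $A$ separately, so these keys remain independent. Moving them within $(0,\theta)$ changes no pair $(S_s,T_s)$ with $s\le t$, because $T_s\ge\theta$. Their conditional distribution depends on the other keys only through $\theta$, which proves the claim. ∎

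Large degrees are rare among the items near or below the threshold. Put $\rho:=2/(g+2)\le1/2$.

**Lemma 4.** *For every integer $s\ge0$, an item has degree at least $s$ with probability at most $\rho^s$. If $n>k$, the expected number of items with key below $2v_{(k+1)}$ and degree at least $s$ is at most $2(k+1)\rho^s$.*

*Proof.* The cell of $v_i$ has width at most $v_i/g$. Therefore $\mathbf P[j_i\ge s\mid v_i]\le\varphi(w_iv_i)$, where $\varphi(x):=\mathbf P[\mathrm{Poisson}(2x/g)\ge s]$. A Poisson variable whose parameter is exponential with mean $2/g$ is geometric with ratio $\rho$. Thus $\mathbf E[\varphi(w_iv_i)]=\rho^s$, which gives the first claim.

Let $\theta_i\ge v_{(k+1)}$ be the $(k+1)$-th smallest key among the items other than $i$, or $\infty$ if there is none. It is independent of item $i$. Since $\varphi$ is nondecreasing, conditioning on $v_i<2\theta_i$ does not increase the mean of $\varphi(w_iv_i)$. Using $1-e^{-2x}\le2(1-e^{-x})$, we obtain

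$$\mathbf P[v_i<2\theta_i,\ j_i\ge s]\le\rho^s\,\mathbf P[v_i<2\theta_i]\le2\rho^s\,\mathbf P[v_i<\theta_i].$$

The event $v_i<\theta_i$ occurs for exactly $k+1$ items. Summing over $i$ finishes the proof. ∎

### 4.2 Selection from Hidden Keys

Once we know the cell that contains the next threshold, we face the following *window problem*.

All PEs know a window $[a,a+h)\subseteq[0,1)$ and integers $d\ge1$ and $1\le r\le m$. There are $m$ items with degrees in $\{0,\dots,d-1\}$, and each PE knows how many it holds of each degree. Their keys are independent and have not been drawn. A key of degree $j$ has density proportional to $(2-x)^j$ on the window. We must generate, with the correct joint distribution, the $r$-th smallest key and the number of smaller keys for each PE and degree.

Our basic operation is a *cut* of the window into $s$ subintervals. Each PE distributes each of its $d$ counts multinomially over the subintervals. An all-reduction on $s$ words identifies the subinterval containing rank $r$, which becomes the new window. The PEs record their counts to its left and update $r$ and $m$. A cut takes local time $O(sd)$. Given its outcome, what remains is again a window problem.

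We solve the problem in three steps, with a parameter $\ell\ge2$.

**Step 1: Flattening.** Cut the window into $\ell$ equal parts repeatedly, until $dh\le1/2$.

From now on, $a,h,r,m$ denote the values after this step. Write $x=a+hy$ with $y\in[0,1]$. In this coordinate, a key of degree $j$ has the distribution function

$$G_j(y)=\frac{(2-a)^{j+1}-(2-a-hy)^{j+1}}{(2-a)^{j+1}-(2-a-h)^{j+1}} .$$

Let $G$ be the average of these functions over the $m$ items.

Since $2-a-hy\ge1$, the density $G_j'$ varies by a factor of at most $(1+h)^j\le e^{1/2}<2$. It therefore lies between $1/2$ and $2$. Differentiating gives $|G_j^{(s+1)}|\le(jh)^sG_j'\le2^{1-s}$ for $s\ge1$. Hence, on $[0,1]$,

$$\tfrac12\le G'\le2\qquad\text{and}\qquad|G^{(s)}|\le1\quad\text{for all }s\ge2.\tag{1}$$

**Step 2: Prediction.** Let $y^*$ solve $G(y^*)=r/m$, and put $\delta:=m^{-1/3}$. We compute an interval of length at most $\delta$ that contains $y^*$. This computation is deterministic and reveals nothing about the keys.

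One all-reduction yields $G(1/2)$, and thus an interval of length $\varepsilon=1/2$ containing $y^*$. While $\varepsilon>\delta$, we perform the following round, which reduces the length bound to $\varepsilon':=\max(\varepsilon^\ell,\delta)$.

An all-reduction on $\ell$ words computes the Taylor polynomial $P$ of $G$ of degree $\ell-1$ at the midpoint of the interval. By (1), throughout the interval,

$$|P-G|\le\frac{(\varepsilon/2)^\ell}{\ell!}\le\frac{\varepsilon'}8 .$$

Every PE now bisects the interval without communication until its length is at most $\varepsilon'$. At a midpoint $y$ there are two cases.

- If $|P(y)-r/m|>\varepsilon'/8$, then $G(y)-r/m$ has the sign of $P(y)-r/m$. We keep the half that contains $y^*$.
- Otherwise $|G(y)-r/m|\le\varepsilon'/4$, so $|y-y^*|\le\varepsilon'/2$ by (1). The round ends with the interval $[y-\varepsilon'/2,y+\varepsilon'/2]$.

After the last round, extend the interval by $\delta$ on both sides, clip it to $[0,1]$, and cut the window at its endpoints. Call the new window $[a',a'+h')$. The prediction *succeeds* if this is the middle part, in which case $h'\le3\delta h$. We continue with Step 3 whether or not it succeeds.

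**Step 3: Merging Classes.** A key of degree $j$ is distributed as the minimum of $j+1$ independent uniform points in $[a',2)$, conditioned on at least one point lying in the window. Call the number $\mu\ge1$ of points in the window the *multiplicity* of the item. It is binomial with parameters $j+1$ and $h'/(2-a')$, conditioned on being positive. Given $\mu$, the key is the minimum of $\mu$ uniform points in the window, so its distribution no longer depends on $j$.

For each degree, each PE draws how many of its items have multiplicity $1,2,\dots$, stopping when none remain. An all-reduction finds the largest multiplicity $K\le d$. The counts of the $K$ multiplicity classes are then summed at the root, one class at a time.

The root works on these totals alone. It cuts the window in half repeatedly, using the densities proportional to $(a'+h'-x)^{\mu-1}$, until a single item remains. It draws the key of this item by inversion and broadcasts it. The root now also knows the number $X_\mu$ of smaller keys in each class $\mu$.

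Finally, each $X_\mu$ is split among the PEs. Each PE divides its share among its degrees with hypergeometric variates and adds the counts recorded in Steps 1 and 2.

**Lemma 5.** *Let $\Lambda:=d+\log m$ for the initial values of $d$ and $m$. The procedure solves the window problem exactly. In expectation, it uses $O(1+\log_\ell\Lambda)$ collectives on $O(\ell)$ words and additional time $O(\ell\,(d\log\Lambda+\log m))$.*

*Proof.* The cuts and the multiplicity counts are drawn from their conditional distributions given all earlier draws. Given the multiplicities, the keys are independent, and they are identically distributed within each class. The root therefore generates the selected key and the numbers $X_\mu$ correctly. By symmetry, given these values, the items with smaller keys form independent uniform subsets of the classes. The split operations and the final local division generate the counts of such subsets. This proves exactness.

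Step 1 makes at most $\lceil\log_\ell(2d)\rceil$ cuts, each with local time $O(\ell d)$.

After $i$ rounds of Step 2, we have $\varepsilon\le\max(2^{-\ell^i},\delta)$. There are thus $O(1+\log_\ell\log m)$ rounds. A PE computes its Taylor coefficients in time $O(\ell d)$ per round, since those of each $G_j$ can be computed successively in constant time each. Every bisection step, except possibly the last of a round, halves the interval. So there are $O(\log m)$ such steps in total, each taking time $O(\ell)$.

Next, we bound the probability that the prediction fails. The number of keys to the left of $y$ is a sum of $m$ independent indicators with mean $mG(y)$. At either endpoint of the middle part, unless that endpoint was clipped, (1) shows that this mean differs from $r$ by at least $m\delta/2$. By Hoeffding's inequality, the failure probability is at most $2\exp(-m^{1/3}/2)$.

In Step 3, condition on the key of an item of degree $j$. Each of its other $j$ points lies in the window independently with probability at most $h'$. Thus $\mathbf P[\mu>s]\le(dh')^s$. Given the outcome of Step 2, it follows that

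$$\mathbf P[K>s]\le m\,(dh')^s .$$

We always have $dh'\le1/2$, so the conditional mean of $K$ is $O(\log m)$. After a successful prediction we also have $dh'\le\frac32m^{-1/3}$, which gives $\mathbf P[K>3+s]\le\frac{27}8\,2^{-s}$. Altogether,

$$\mathbf E[K]=O\big(1+e^{-m^{1/3}/2}\log m\big)=O(1).$$

It remains to bound the work of the root. Scale its window to length one, so that every density is at most $K$. More than one item remains after $s$ halvings only if two keys are within distance $2^{-s}$. This has probability at most $m^2K2^{-s}$. The root therefore makes $O(\log(mK))$ cuts in expectation, each in time $O(K)$.

Given $K$, Step 3 thus uses $O(K)$ collectives on single words and additional expected time $O(K(d+\log m))$. Taking the expectation over $K$ completes the proof. ∎

### 4.3 Fully Distributed Sampling with Labels

A *group* consists of the candidates at one PE that share a label. We keep each group in an array in uniformly random order. An insertion appends the item and swaps it with a uniformly chosen entry, possibly itself. With incremental doubling, this takes constant worst-case time. To retain a uniformly random subset of a given size, we just shorten the array. As with the tree split in [11], discarded items are not visited.

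A PE reaches its groups through a table indexed by level. The table runs from the level of the smallest key to the level of the current threshold $T$, or to the level of the largest key while $T=\infty$. A nonempty level has an item count and an array of $g$ cells, which is initialized lazily in constant time [1, Exercise 2.12]. A cell has an item count and a list of groups, one for each degree up to the largest present. Inserting an item of degree $j$ takes time $O(1+j)$.

If there are more than $k$ candidates, the *critical cell* is the first cell at which their cumulative number exceeds $k$. It contains the next threshold, and it is determined by the labels. Algorithm 1 gives the complete procedure.

**Algorithm 1.** Processing one batch. Every PE runs this code. Initially $T=\infty$.

```
1  foreach new local item, with weight w:
       draw an exponential key v with rate w
       if v < T, draw the label of the item; forget v
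2  all-reduce the number M of candidates, the range of levels,
       and the smallest and largest weight
3  rebuild the level table and insert the new candidates
4  if M ≤ k, return
5  locate the critical cell C = [c, c+ω)
6  by all-reduction, compute
       r := k + 1 − (number of candidates in cells below C)
       m := number of candidates in C
       d := 1 + largest degree in C
7  solve the window problem on [0, min(1, (T−c)/ω)),
       obtaining a position x and local counts Y[0..d−1]
8  shorten each group (C, j) to Y[j] entries; drop all cells above C
9  T := c + ωx
```

For line 5, each PE first computes prefix sums of its level counts. The PEs count the candidates in the lowest $\ell,\ell^2,\ell^3,\dots$ levels until the count exceeds $k$. An $\ell$-ary search in this range finds the level of the critical cell, with one all-reduction per search step. Prefix sums over the $g$ cells of that level and a second $\ell$-ary search then find the cell.

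Let $\lambda$ be the number of levels from the lowest to the critical one, and let $\bar\lambda$ be the length of the table. Line 5 uses $O(1+\log_\ell\lambda+\log_\ell g)$ collectives on at most $\ell$ words and additional time $O(\bar\lambda+g)$. We now bound these quantities and those of Lemma 5.

**Lemma 6.** *In every batch of the reference process, $\mathbf E[\bar\lambda]=O(\log(kU)+\log(pb))$. If the following quantities are counted as zero when there is no critical cell, then*

$$\mathbf E[\lambda]=O(\log(kU)),\qquad\mathbf E[\Lambda]=O(\log k),\qquad\mathbf E[d\log\Lambda]=O(\log k).$$

*Proof.* We have $\lambda\le2+\log_2(v_{(k+1)}/v_{(1)})$, so Lemma 1 gives the bound on $\mathbf E[\lambda]$.

If $T=\infty$, then $n\le k+B$, and Lemma 1 with $s=n$ bounds $\mathbf E[\bar\lambda]$. Otherwise, let $W_0$ be the total weight before the batch, so that $W\le(1+BU)W_0$. Apply Lemma 1 to the old items for $T$ and to all items for $v_{(1)}$. This gives

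$$\mathbf E[\ln(T/v_{(1)})]\le\ln\big((k+1)^2U(1+BU)\big)+1,$$

and the bound on $\mathbf E[\bar\lambda]$ follows again.

Every key in the critical cell is below $2v_{(k+1)}$. By Lemma 4, $\mathbf E[m]\le2(k+1)$ and $\mathbf P[d>s]\le2(k+1)\rho^s$. Put $d_0:=\lceil\log_{1/\rho}(2k+2)\rceil=O(g/\log g)$. Then $\mathbf P[d>d_0+s]\le2^{-s}$, so $\mathbf E[d^2]=O(g^2/\log^2g)$. With Jensen's inequality for $\log m$, we get $\mathbf E[\Lambda]=O(g)$.

Finally, $\log\Lambda\le\log g+\log_2(1+\Lambda/g)$, and $\log_2^2(1+x)=O(x)$ for $x\ge0$. Hence $\mathbf E[\log^2\Lambda]=O(\log^2g)$. The Cauchy–Schwarz inequality yields $\mathbf E[d\log\Lambda]=O(g)=O(\log k)$. ∎

**Theorem 7.** *In the model of Section 3, consider any stream of positively weighted items that is fixed in advance and distributed arbitrarily over the PEs. A weighted sample without replacement of size $\min(k,n)$ can be maintained exactly, without moving items, with either of the following guarantees for every batch of at most $b$ items per PE.*

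*(a) The expected number of collectives is $O(1)$, and the expected time is*

$$O\big(b+\beta\log(kU)+\alpha\log p\big).$$

*(b) For any integer $\ell\ge2$, let $R:=1+\log_\ell\log(kU)$. All collectives act on $O(\ell)$ words, their expected number is $O(R)$, and the expected time is*

$$O\big(b+\log U+\ell\log k+R\,(\beta\ell+\alpha\log p)\big).$$

*Proof.* For (b), we run Algorithm 1 with parameter $\ell$ in lines 5 and 7.

For (a), we use $\ell=1+\lceil\log(kU)\rceil$ in line 5 and implement line 7 differently. The $d$ degree counts are summed at the root in one operation. The root solves the window problem by itself, using Section 4.2 with one PE and parameter $2$. It then broadcasts $x$ and splits the $d$ resulting counts in one operation. Keys of equal degree are independent and identically distributed, so this also solves the window problem exactly.

*Correctness.* For the analysis, let line 1 draw labels for rejected items too. We prove two statements by induction over the batches. First, the labels and the sequence of samples and thresholds have the same joint distribution as in the reference process. Second, given these data, the groups are in independent uniformly random orders.

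Line 1 generates the new labels and the candidate set just as the reference process does, and insertions preserve the random orders. If $M\le k$, then either $n\le k$ or there is no new candidate. In both cases the reference process keeps all candidates and its threshold, and so does the algorithm.

Otherwise, the new reference threshold is the $r$-th smallest key among the candidates in the critical cell. By Lemmas 2 and 3, the positions of these keys form precisely the window problem of line 7. The new threshold and the numbers of survivors in the groups therefore have the correct joint distribution.

Given these values, the survivors in the reference process are independent uniform subsets of the groups, by symmetry. Lines 5 to 7 do not inspect the order within the groups, so the prefixes retained in line 8 have the same distribution. Given its set of members, each prefix is again in uniformly random order. This completes the induction. In particular, Lemmas 4 and 6 apply to the algorithm.

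*Running time.* Line 1 takes time $O(b)$. The insertions at PE $q$ take time $O(b+Z_q)$, where $Z_q$ is the sum of the degrees of its new items. These degrees are independent, and Lemma 4 gives $\mathbf E[(4/3)^{j}]\le3/2$ for each of them. By Jensen's inequality,

$$\mathbf E\big[\max_qZ_q\big]\le\log_{4/3}\big(p\,(3/2)^b\big)=O(b+\log p).$$

Rebuilding the table, computing prefix sums, and discarding items take time $O(\bar\lambda+g+d)$. This includes updating the counts and removing trailing empty groups. By Lemma 6, all the work considered so far takes expected time $O(b+\log p+\log(kU))$.

Lines 2 and 6 use $O(1)$ collectives on $O(1)$ words. By Lemma 6 and Jensen's inequality, line 5 uses $O(1+\log_\ell\log(kU))$ collectives in expectation.

In version (b), Lemmas 5 and 6 show that line 7 uses an expected $O(R)$ collectives and additional expected time $O(\ell\log k)$. This proves (b).

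In version (a), line 5 uses an expected $O(1)$ collectives on $O(\log(kU))$ words. Line 7 uses three collectives, of total cost $O(\beta d+\alpha\log p)$, and expected time $O(d\log\Lambda+\log m)$ at the root. By Lemma 6, the expectation of their sum is $O(\beta\log k+\alpha\log p)$. This proves (a). ∎

Part (b) also allows a constant expected number of collectives on vectors of sublogarithmic length. For any fixed $\epsilon>0$, the choice $\ell=1+\lceil\log^\epsilon(kU)\rceil$ gives $R\le1+1/\epsilon$.

### 4.4 Long Streams

The weight ratio affects only the level table and the search for the critical level. Since the threshold never increases, these costs can be spread over the stream.

**Corollary 8.** *Under the assumptions of Theorem 7, consider $t$ batches with at most $b_1,\dots,b_t$ items per PE, with $n$ items in total and overall weight ratio $U$. The sample can be maintained after every batch in expected total time*

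$$O\Big(\sum_{s=1}^tb_s+t\,(\beta\log k+\alpha\log p)+\alpha\log(nU)\Big).$$

*Proof.* We modify version (a). Let $L$ be the number of levels spanned by all $n$ keys. Lemma 1 gives $\mathbf E[L]=O(\log(nU))$. Instead of rebuilding the table, all PEs enlarge it by doubling whenever the global range of levels leaves it. This takes total time $O(L)$.

To find the critical level, scan downwards from the level of $T$, or from the highest occupied level if $T=\infty$. All-reduce the counts of $\lceil\log p\rceil$ levels at a time and subtract them from $M$. Each such block costs $O(\alpha\log p)$. Every block except the last in a batch lies above the new threshold and is never scanned again. All scans together therefore cost $O(t\alpha\log p+\alpha L)$.

One all-reduction on $g$ words then finds the critical cell. The remaining costs are bounded as in the proof of Theorem 7(a) and do not involve $U$. ∎

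## 5 Lower Bounds

We first show that the terms $b$ and $\alpha\log p$ are necessary for a natural class of algorithms. Call an algorithm *blocking* if every receive names its sender and waits for the next message from it, and if a PE acts only on its random bits, the input it has read, and the messages it has received. Algorithms built from our collectives can be implemented in this way.

**Proposition 9.** *Consider a blocking algorithm that solves the problem of Section 1.2 for all positive weights. For all $k,b\ge1$ and $p\ge2$, there is a stream of unit weights whose last batch has $b$ items per PE and takes expected time $\Omega(b+\alpha\log p)$.*

*Proof.* First deliver $2kpb$ items to PE 1. Then deliver a batch with $b$ items per PE. Let $A$ be the event that, after this batch, PE 1 declares $k$ old items to be in the sample. Since the sample is uniform, $\mathbf P[A]\ge1/2$.

For a new item $i$, let $A_i$ be the event that $A$ occurs and no chain of local steps and messages leads from a read of $w_i$ to that declaration. For random bits in $A_i$, PE 1 makes the same declaration whatever the value of $w_i$. But the probability that $i$ is sampled tends to one as $w_i\to\infty$. Hence $\mathbf P[A_i]=0$.

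Almost surely on $A$, then, every PE reads its $b$ weights, and a chain of messages leads from every other PE to PE 1 after the batch has arrived. The number of PEs from which such a chain can have reached a given PE at most doubles every $\alpha$ time units. The claim follows. ∎

Widely separated weights turn sampling into selection, for which round lower bounds are known [2, 8]. The next proposition adapts that standard argument to explain the role of $U$. We use the round elimination lemma of Sen and Venkatesh [20, Result 2].

For a two-party function $f$, let $f^{(N)}$ be the following problem. One player holds $x_1,\dots,x_N$. The other holds $i$, $y$, and $x_1,\dots,x_{i-1}$. They must compute $f(x_i,y)$. Suppose that $f^{(N)}$ has a public-coin protocol with $\tau$ alternating messages of $s$ bits, started by the first player, with error less than $\eta$. The lemma states that $f$ then has such a protocol with $\tau-1$ messages, started by the other player, with error less than $\eta+\frac12\sqrt{2s\ln2/N}$.

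**Proposition 10.** *Let $\tau,s\ge1$ be integers and $k=2(4\tau^2s)^\tau$. Suppose that two PEs solve the problem of Section 1.2 by alternately sending messages of $s$ bits. Then there is a first batch with $k$ items per PE and $\log U=O(k\log k)$ on which they send more than $\tau/10$ messages in expectation.*

*Proof.* Put $N:=4\tau^2s$, $k_t:=2N^t$, $u_0:=4$, and $u_{t+1}:=Nu_t+4$. Then $u_t$ is even and at most $4k_t$. In problem $f_t$, Alice holds a multiset of $k_t$ even numbers and Bob a multiset of $k_t$ odd numbers, all from $\{1,\dots,u_t\}$. They must find the parity of Alice's share of the $k_t$ smallest numbers.

The problem $f_t^{(N)}$ reduces to $f_{t+1}$, whichever player holds the $N$ instances. That player shifts each instance $i'$ by $2+(i'-1)u_t$ and takes the union. The other player shifts $y$ by $2+(i-1)u_t$, and adds $(N-i)k_t$ copies of its smallest permitted number and $(i-1)k_t$ copies of its largest. The $Nk_t$ smallest numbers are then the low padding, the first $i-1$ instances, and the $k_t$ smallest numbers of the pair $(x_i,y)$. Since $k_t$ is even, the parity is preserved.

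A sampler yields a protocol for $f_\tau$. Give the number $x$ the weight $(10k^2)^{-x}$, so that $\log U=O(k\log k)$. The probability that some pair of items from different players has its keys in the opposite order to its numbers is at most $k^2/(10k^2+1)<1/10$. If there is no such pair, both players obtain the answer as the parity of their share of the sample.

Suppose that the expected number of messages is at most $\tau/10$ on all these inputs. Stopping after $\tau$ messages gives error less than $1/5$. Eliminating all $\tau$ messages adds $\frac14\sqrt{2\ln2}<0.3$ to the error. We obtain a protocol for $f_0$ with no messages and error less than $1/2$.

No such protocol exists. If Alice holds $\{2,4\}$, the answer depends on whether Bob holds $\{1,3\}$ or $\{1,1\}$. If Bob holds $\{1,3\}$, it depends on whether Alice holds $\{2,4\}$ or $\{4,4\}$. ∎

For $s\ge\log k$, these instances require $\Omega(\log_s\log(kU))$ messages, which has the form of the round bound in Theorem 7(b). The two results do not formally match, because the lower bound counts bits and the upper bound counts real-valued words.

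## 6 Conclusions

Weighted reservoir sampling with a fixed sample size needs only an expected constant number of collectives per mini-batch, with expected volume $O(\log(kU))$, however the items are placed. One additional Poisson variate per candidate divides the reservoir into classes of interchangeable items. Insertion then takes expected constant time, and the sample size can be restored by operating on counts alone.

Our results are theoretical. We have not implemented the algorithm or analyzed the effect of finite precision. It also remains open whether, for bounded $U$, an expected constant number of collectives on $O(1)$ words of logarithmic length suffices for every $k$.
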